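# Near-Minimax Multi-class Classification from Multiple Unlabeled Datasets with Nonlinear Risk Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-class classifier can be trained without labels if several unlabeled datasets with known class priors are at hand. The standard method rewrites the risk with a fixed matrix of weights, and Tang et al. (2022) bounded its estimation error through Rademacher complexity. In this paper, we ask how small the estimation error can be made by any method. We first introduce a bias–variance modulus and show that it gives the minimax estimation error for every class-prior matrix, test prior and choice of sample sizes. The bounds match up to a squared logarithm for models of given Rademacher complexity, and up to universal constants for finite models. We then find that fixed weights cannot attain this error. The best weights lose at most a factor of order $\sqrt K$, and on a full-rank problem with the cross-entropy loss, every choice of weights loses that factor. To avoid the loss, we rewrite the risk nonlinearly and chain the resulting estimates. For the symmetric class priors used in earlier experiments, our analysis improves the known bound by a factor of order $K^{3/2}$ and is tight.

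## 1. Introduction

Class labels are often the scarcest part of a dataset, while class proportions may be known from aggregate statistics. It is therefore important to know how much accuracy such proportions can provide.

We consider $K$-class classification from $M$ unlabeled (U) sets that share their class-conditional distributions and have known class priors. The main tool for this problem is *risk rewriting*, which expresses the test risk through the distributions of the U sets. Lu et al. (2019) developed it for two classes, and Scott and Zhang (2020) optimized the weights given to pairs of sets. Tang et al. (2022) treated $K$ classes using the pseudo-inverse of the class-prior matrix. Their estimation error bound is the result that we improve.

Other guarantees are available. Zhang et al. (2022) reduced the problem to label noise and bounded the generalization error of a forward-corrected loss. Wei et al. (2024) proposed classifier-consistent and risk-consistent methods. For general corruptions, van Rooyen and Williamson (2015) gave upper bounds through the norm of a left inverse and lower bounds through a contraction coefficient, and noted the gap between them. Oliveira and Saporito (2026) obtained matching bounds for the related task of calibrating a class-conditional probability from label proportions. To our knowledge, matching bounds on the estimation error for arbitrary class priors have not been available.

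The first challenge is to identify the right quantity. We allow the rewritten loss to be a *nonlinear* function of the $K$ original losses, and let $\omega$ be the best resulting trade-off between bias and variance. We prove that no learner can beat $\omega$ by more than a universal constant. The argument adapts the duality for estimating one linear functional, due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019).

One might hope to attain $\omega$ by replacing the pseudo-inverse with better weights. We show that this is impossible: the worst-case price of fixed weights is exactly of order $\sqrt K$, even if biased weights are allowed.

The second challenge is thus to control a nonlinear rewriting uniformly over a model. The rewritten loss need not be Lipschitz, so the usual contraction argument fails. We instead estimate small increments of the loss separately and add them up. Bartl and Mendelson (2025) combined scalar mean estimators with chaining in this way, using knowledge of the underlying metric. Here that metric depends on the unknown class-conditional distributions. We build the chain from the U data by sample compression (Moran and Yehudayoff, 2016; Hanneke et al., 2019), and analyze it through an auxiliary estimator that sees the hidden labels.

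Section 2 sets up the problem and Section 3 states the minimax bounds. Section 4 studies fixed weights and constructs the chained estimator. Section 5 compares the bounds on two families of class priors, and Section 6 concludes. Proofs are in the appendices.

## 2. From Unbiased Risk Estimation to the Minimax Estimation Error

Let $p_1,\dots,p_K$ be unknown class-conditional distributions on $\mathcal X$, where $K\ge2$, and let $\pi$ be the known test prior. A model $\mathcal G$ is a set of functions $g:\mathcal X\to\mathbb R^K$. We shift and rescale the bounded loss $\ell$ so that it takes values in $[0,1]$ on the model. Write $f_g(x)=(\ell(g(x),k))_{k\in[K]}$ and
$$R(f)=\sum_{k}\pi_k\,\mathbb E_{p_k}[f_k(x)],\qquad R(g)=R(f_g).$$
Let $g^*$ minimize $R$ over $\mathcal G$. We take $\mathcal G$ countable for measurability and assume that minimizers exist. Otherwise approximate minimizers can be used.

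The $m$-th U set consists of $n_m\ge1$ points $x_{m,i}$ drawn from $q_m=\sum_k\theta_{m,k}p_k$, and all $N=\sum_m n_m$ points are independent. The known matrix $\Theta=(\theta_{m,k})$ may be any row-stochastic $M\times K$ matrix. We call $(\Theta,\pi,n_1,\dots,n_M)$ the *design*.

For $W\in\mathbb R^{M\times K}$ with rows $w_m$, let $\hat g_W$ minimize
$$\widehat R_W(g)=\sum_{m}\frac1{n_m}\sum_{i=1}^{n_m}\langle w_m,f_g(x_{m,i})\rangle .$$
Tang et al. (2022) assume that $\Theta$ has full column rank and that each $\ell(\cdot,k)$ is $L$-Lipschitz in the Euclidean norm. For $W=(\Pi\Theta^\dagger)^\top$ with $\Pi=\operatorname{diag}(\pi)$, they prove that with probability at least $1-\delta$,
$$R(\hat g_W)-R(g^*)\le4\sqrt2LKC_w\sum_{m,k}\mathfrak R_{n_m}(\mathcal H_k)+KC_w\sqrt{\frac{2M\ln(2/\delta)}{\min_m n_m}}.\tag{1}$$
Here $C_w=\max|w_{m,k}|$, $\mathcal H_k=\{g_k:g\in\mathcal G\}$, and $\mathfrak R_{n_m}$ is the Rademacher complexity under $q_m$.

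A rate follows from (1) when the complexities decay as $n^{-1/2}$, as they do for norm-bounded networks on bounded inputs (Golowich et al., 2018). We record this decay by an integer $d\ge1$ in one of two ways. Below, $\widehat{\mathfrak R}$ is the empirical Rademacher complexity and the $\sigma_i$ are independent uniform signs.

- **(L)** The loss is $L$-Lipschitz, and $\sqrt2L\sum_k\widehat{\mathfrak R}(\mathcal H_k)\le\sqrt{d/n}$ on every sequence of $n$ inputs, for every $n$.
- **(R)** $\mathbb E_\sigma\sup_g\frac1n\sum_{i=1}^n\sigma_i\ell(g(x_i),y_i)\le\sqrt{d/n}$ on every sequence of $n$ labeled inputs, for every $n$.

Condition (L) implies (R) by the inequality of Maurer (2016): for $L$-Lipschitz functions $h_i$,
$$\mathbb E\sup_g\sum_i\sigma_ih_i(g(x_i))\le\sqrt2L\,\mathbb E\sup_g\sum_{i,k}\sigma_{i,k}g_k(x_i).\tag{2}$$

For a given design, the *minimax estimation error* $\mathcal E(d,\delta)$ is the infimum of all $\varepsilon$ with the following property. For each $(\mathcal X,\ell,\mathcal G)$ satisfying (R), some possibly randomized learner $\hat g\in\mathcal G$ has $\Pr\{R(\hat g)-R(g^*)>\varepsilon\}\le\delta$ for all $p_1,\dots,p_K$.

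Throughout, $c$ and $C$ are positive universal constants, and $[z]_\tau$ denotes $z$ clipped to $[-\tau,\tau]$, coordinatewise for vectors.

## 3. Optimal Learning from Multiple Unlabeled Datasets

In this section, we extend risk rewriting and use the extension to characterize $\mathcal E$.

### 3.1 Nonlinear Rewriting of the Multi-Class Risk

A weight matrix sends a loss vector $u\in\mathbb R^K$ to the rewritten losses $Wu\in\mathbb R^M$. We drop the requirement that this map be linear.

**Definition 1.** A *rewriting rule* on $U\subseteq[-1,1]^K$ is a bounded Borel map $\phi:U\to\mathbb R^M$. Its bias and variance are $B=\sum_kb_k$ and $V=\sum_kv_k$, where
$$b_k=\sup_{u\in U}\Big|\pi_ku_k-\sum_m\theta_{m,k}\phi_m(u)\Big|,\qquad v_k=\sup_{u\in U}\sum_m\frac{\theta_{m,k}\,\phi_m(u)^2}{n_m}.$$
The *rewriting modulus* is $\omega_U(t)=\inf_\phi\{B+\sqrt{tV}\}$. For $U=[-1,1]^K$ we write $\omega(t)$.

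The function $\omega$ depends only on the design. Every $\omega_U$ is nondecreasing and satisfies $\omega_U(\lambda t)\le\sqrt\lambda\,\omega_U(t)$ for $\lambda\ge1$. If $V=0$, then $\phi=0$ and the upper bounds below are trivial, so we assume $V>0$ in their proofs.

A rule gives the clipped estimator
$$\widehat R_t(f)=\sum_{m}\sum_{i=1}^{n_m}\left[\frac{\phi_m(f(x_{m,i}))}{n_m}\right]_{\sqrt{V/t}}.$$
Truncation at a level set by the variance and the confidence is a standard device (see, e.g., Catoni, 2012).

**Lemma 2.** For each fixed $f:\mathcal X\to U$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\widehat R_t(f)-R(f)|\le B+3\sqrt{tV}.$$

### 3.2 Theoretical Analysis

Our main result is a two-sided, finite-sample replacement for (1).

**Theorem 3.** Consider any design, any $d\ge1$ and any $\delta\in(0,1/8]$. Put $t=d+\ln(1/\delta)$ and $\Lambda=\ln(eNK)$. Then
$$\frac{\omega(t)}{400}\;\le\;\mathcal E(d,\delta)\;\le\;C\min\Big\{\omega\big(d\Lambda^4+\ln(1/\delta)\big),\ \sqrt K\,\omega(t)\Big\}.$$
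For every $L>0$, the lower bound already holds for a problem that satisfies (L) and has $|\mathcal G|\le2^d$.

The two sides differ by a factor of at most $C\min\{\Lambda^2,\sqrt K\}$. No rank condition or minimum set size is needed, and the upper bound does not require a Lipschitz loss. Since the lower bound holds under (L), the same characterization holds under the Lipschitz hypotheses of (1).

For finite models the gap disappears, even when the loss is prescribed. Given $\mathcal Z\subseteq\mathbb R^K$ and $\ell:\mathcal Z\times[K]\to[0,1]$, let
$$U_\ell=\{(\ell(z,k)-\ell(z',k))_{k\in[K]}:z,z'\in\mathcal Z\}.$$
Define $\mathcal E_\ell(d,\delta)$ like $\mathcal E(d,\delta)$, but for this loss and all $\mathcal Z$-valued models with $|\mathcal G|\le2^d$.

**Theorem 4.** For every design and every such loss, with $d,\delta,t$ as in Theorem 3,
$$\omega_{U_\ell}(t)/400\le\mathcal E_\ell(d,\delta)\le9\,\omega_{U_\ell}(t)\le 9\,\omega(t).$$

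This includes the zero-one loss. Both theorems are proved in Appendix B, where the upper bound of Theorem 3 is deduced from the next section.

## 4. Chained Risk Estimation

In this section, we first determine what fixed weights can achieve, and then construct an estimator that goes beyond them.

### 4.1 Suboptimality of Fixed Weights

For $W\in\mathbb R^{M\times K}$, define
$$D(W)=\sum_{k,k'}|(\Pi-\Theta^\top W)_{k,k'}|,\qquad S(W)=\sum_m\frac{\|w_m\|_1^2}{n_m},$$
$$\mathfrak R_W=\mathbb E\sup_g\sum_{m,i}\frac{\sigma_{m,i}}{n_m}\langle w_m,f_g(x_{m,i})\rangle.$$

**Theorem 5.** For every $W$, with probability at least $1-\delta$,
$$R(\hat g_W)-R(g^*)\le D(W)+2\mathfrak R_W+\sqrt{2S(W)\ln(1/\delta)}.\tag{3}$$
For an $L$-Lipschitz loss, $\mathfrak R_W\le\sqrt2L\sum_m\|w_m\|_1\sum_k\mathfrak R_{n_m}(\mathcal H_k)$. Under (R), $\mathfrak R_W\le2\sqrt{dS(W)}$. Moreover, for every $t>0$,
$$\min_W\big\{D(W)+\sqrt{tS(W)}\big\}\le\sqrt K\,\omega(t).\tag{4}$$

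Under full column rank, the pseudo-inverse weights have $D(W)=0$ and $\|w_m\|_1\le KC_w$, so (3) implies (1). Inequality (3) is a routine pooled Rademacher bound, in the manner of Scott and Zhang (2020). The new point is (4): a convex program finds weights that are within a factor $C\sqrt K$ of the minimax error. The next theorem shows that this factor cannot be reduced.

**Theorem 6.** Let $K=66r$ and $M=129r$ for an integer $r\ge1$. There is a matrix $\Theta$ of full column rank with the following properties, for uniform $\pi$, any $d\ge1$ and equal set sizes $n\ge10dK^2$.

1. Some rule on $[-1,1]^K$ has $B=0$ and $V\le3/n$. Hence $\omega(t)\le\sqrt{3t/n}$.
2. For the softmax cross-entropy loss, there are a model of size $2^d$ and distributions $p_1,\dots,p_K$ such that, for every $W\in\mathbb R^{M\times K}$,
$$\Pr\Big\{R(\hat g_W)-R(g^*)\ge c\sqrt{Kd/n}\Big\}\ge1/7 .$$
On this model the loss ranges over an interval of length one and satisfies (R). Ties are broken uniformly at random.

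The same distributions defeat all $W$. Thus even weights chosen with knowledge of the true distributions do not help.

### 4.2 The Chained Risk Estimator

Assume (R), enumerate $\mathcal G$, and list the pooled U data as $x_1,\dots,x_N$. Let $T$ be the least odd integer above $8\ln(NK)$, and set
$$\gamma_j=2^{-j},\qquad s_j=4d\,4^j,\qquad J=\lceil\log_4N\rceil+1 .$$

A *record* at level $j$ is a list of $s_j$ triples $(i,k,a)\in[N]\times[K]\times\{0,\gamma_j,2\gamma_j,\dots,1\}$. It decodes to the first $f_g$ such that $a\le\ell(g(x_i),k)<a+\gamma_j$ for all its triples, or to zero if there is none. A *code* is a list of $T$ records. It decodes to the pointwise, coordinatewise median of their functions.

The set of codes does not depend on the data. A decoded function depends on the data only through the points that its code names.

**Lemma 7.** For every dataset, every $g\in\mathcal G$ and every $j\ge1$, some level-$j$ code decodes to a function $\rho_j$ with $\max_{i\le N}\|\rho_j(x_i)-f_g(x_i)\|_\infty\le8\gamma_j$.

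This is a version of the median compression scheme of Hanneke et al. (2019). We use it as follows.

> **Algorithm 1: Chained risk minimization from multiple U sets**
>
> **Input:** the U sets, a rule $\phi$ on $[-1,1]^K$, $d$ and $\delta$.
>
> 1. Set $t_0=\ln(6/\delta)$ and $t_j=t_0+j+2Ts_j\ln\big(NK(2^j+1)\big)$ for $j\in[J]$.
> 2. For each $g$, let $\rho_0=0$ and take $\rho_1,\dots,\rho_J$ from the first codes satisfying Lemma 7.
> 3. Form the normalized increments $\Delta_j=\big[(\rho_j-\rho_{j-1})/(24\gamma_j)\big]_1$.
> 4. Set $\widehat R_{\rm ch}(g)=\sum_{j=1}^J24\gamma_j\,\widehat R_{t_j}(\Delta_j)$.
>
> **Output:** a minimizer of $\widehat R_{\rm ch}$ over $\mathcal G$.

**Theorem 8.** Under (R), with probability at least $1-\delta$,
$$\sup_{g\in\mathcal G}|\widehat R_{\rm ch}(g)-R(g)|\le C\Big(B+\sqrt{V\big(d\Lambda^4+\ln(1/\delta)\big)}\Big).$$

No continuity of $\phi$ is required. The theorem also provides an estimate of the risk of every classifier in the model.

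## 5. Comparison with the Existing Bound

We evaluate the bounds on two families, with uniform $\pi$, equal set sizes and $t=d+\ln(1/\delta)$.

**Symmetric square class-prior matrix.** Tang et al. (2022) experiment with $\Theta=aI+b\mathbf 1\mathbf 1^\top$, where $a,b>0$ and $a+Kb=1$. Their weights are $W=(I-b\mathbf 1\mathbf 1^\top)/(aK)$. Inserting (L) into (1) gives a bound of order
$$\frac{K^{3/2}\sqrt d+K\sqrt{\ln(2/\delta)}}{a\sqrt N}.$$
Since $\|w_m\|_1\le2/(aK)$, we have $S(W)\le4/(a^2N)$. Theorem 5 therefore gives $C\sqrt{t/N}/a$ for the same estimator.

For the converse, take $u\in\{0,\pm1\}^K$ with $\sum_ku_k=0$ and $\|u\|_2^2\ge2K/3$. Multiply the $k$-th residual in Definition 1 by $u_k$ and sum over $k$. Every rule then satisfies
$$\tfrac23\le B+a\sum_m|\phi_m(u)|\le B+a\sqrt{NV}.$$
By Theorem 3, $\mathcal E(d,\delta)$ equals $\min\{1,\sqrt{t/N}/a\}$ up to universal constants. The whole factor $K^{3/2}$ is thus removed.

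**Non-square class-prior matrix.** For the design of Theorem 6, a sharper analysis of the existing estimator cannot suffice. Take a fixed $\delta\le1/8$ and models of size $2^d$. Every fixed-weight method has worst-case error at least of order $K\sqrt{d/N}$. By Theorem 4, nonlinear rewriting achieves order $\sqrt{Kd/N}$. This corresponds to a factor of order $K$ in sample size.

## 6. Conclusion

We characterized the minimax estimation error of classification from multiple U sets by a rewriting modulus, and showed that fixed weights miss it by a factor of order $\sqrt K$ in the worst case. The lower bounds concern learners that return a member of the model, as in (1). For infinite models, a gap of at most $C\min\{\Lambda^2,\sqrt K\}$ remains, and we do not know whether it can be closed. Algorithm 1 is a statistical construction, and an efficient implementation is also open.

## Appendix A. Proof of Lemma 2

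Let $Z_i$ be independent with $\sum_i\mathbb EZ_i^2\le V$, and put $\tau=\sqrt{V/t}$. Since
$$|z-[z]_\tau|\le z^2/(4\tau),\tag{5}$$
clipping changes the expected sum by at most $\sqrt{tV}/4$. Let $Y_i=[Z_i]_\tau/\tau$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb E\exp\{\pm\sum_i(Y_i-\mathbb EY_i)\}\le e^t$. By Markov's inequality, $|\sum_i(Y_i-\mathbb EY_i)|\le 2t$ with probability at least $1-2e^{-t}$. On that event,
$$\Big|\sum_i[Z_i]_\tau-\sum_i\mathbb EZ_i\Big|\le3\sqrt{tV}.\tag{6}$$

Apply this to $Z_{m,i}=\phi_m(f(x_{m,i}))/n_m$. Their second moments sum to $\sum_k\mathbb E_{p_k}\sum_m\theta_{m,k}\phi_m(f(x))^2/n_m\le V$. Their means sum to $\sum_k\mathbb E_{p_k}\sum_m\theta_{m,k}\phi_m(f(x))$, which is within $B$ of $R(f)$. ∎

## Appendix B. Proof of Theorems 3 and 4

**Upper bounds.** The output of Algorithm 1 has estimation error at most twice the deviation in Theorem 8. Taking the infimum over rules gives the first upper bound of Theorem 3. Under (R), the right side of (3) is at most $5(D(W)+\sqrt{tS(W)})$, so (4) gives the second.

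For Theorem 4, fix $g_0\in\mathcal G$ and a rule on $U_\ell$. Minimize $\widehat R_{t'}(f_g-f_{g_0})$ with $t'=\ln(2^{d+1}/\delta)\le2t$. By Lemma 2 and a union bound, the estimation error is at most $2B+6\sqrt{t'V}\le9(B+\sqrt{tV})$ with probability at least $1-\delta$.

**Lower bounds.** We first turn the modulus into a perturbation that changes the risk but is hard to detect.

**Lemma 9.** Let $U$ be finite and $t>0$. There are arrays $(p_{k,u})$ and $(h_{k,u})$ with $|h_{k,u}|\le p_{k,u}$ and $\sum_up_{k,u}=1$ for each $k$, such that
$$G:=\sum_{k,u}\pi_ku_kh_{k,u}\ge\frac{\omega_U(t)}4,\qquad\chi:=\sum_{m,u}n_m\frac{(\sum_k\theta_{m,k}h_{k,u})^2}{\sum_k\theta_{m,k}p_{k,u}}\le t,$$
where $0/0=0$.

*Proof.* Write $w=\omega_U(t)$. If $w=0$, take $h=0$. Otherwise set $\lambda=t/(2w)$ and
$$F(\phi;p,h)=\sum_{k,u}\Big[h_{k,u}\Big(\pi_ku_k-\sum_m\theta_{m,k}\phi_m(u)\Big)+\lambda p_{k,u}\sum_m\frac{\theta_{m,k}\phi_m(u)^2}{n_m}\Big].$$
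This function is continuous, convex in $\phi$, and linear on the compact convex set of admissible $(p,h)$. For every $\phi$,
$$\max_{p,h}F\ge\frac{B+\lambda V}2\ge\frac12\Big(B+\sqrt{tV}-\frac t{4\lambda}\Big)\ge\frac w4 .$$
Minimizing each quadratic in $\phi_m(u)$ gives $\inf_\phi F=G-\chi/(4\lambda)$. By Sion's minimax theorem, some $(p,h)$ has $G\ge w/4+w\chi/(2t)$. If $\chi\le t$, we are done. Otherwise multiply $h$ by $\sqrt{t/\chi}$, which makes $\chi=t$ and leaves $G\ge w/2$. ∎

Let $U\subseteq U_\ell$ be finite, and choose scores $z_u^\pm$ with $\ell(z_u^+,k)-\ell(z_u^-,k)=u_k$ for all $k$. Apply Lemma 9 at $\bar t=\max\{d,\ln(1/\delta)\}\ge t/2$. On $\mathcal X=[d]\times U\times\{\pm1\}$, define for $\sigma,\tau\in\{\pm1\}^d$
$$p_k^\sigma(a,u,\xi)=\frac{p_{k,u}+\sigma_a\xi h_{k,u}/8}{2d},\qquad g_\tau(a,u,\xi)=z_u^{-\tau_a\xi}.$$
Each $p_k^\sigma$ is a probability distribution. Under these distributions,
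$$R(g_\tau)=\text{const}-\frac G{16d}\sum_a\sigma_a\tau_a.$$
The estimation error of $g_\tau$ is therefore $G\,H(\sigma,\tau)/(8d)$, where $H$ is the Hamming distance.

Let $P_\sigma$ be the law of all the data. We bound the KL divergence of each observation by its $\chi^2$-divergence and use $p_k^\sigma(a,u,\xi)\ge\frac78p_{k,u}/(2d)$. This gives
$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le\frac{H(\sigma,\sigma')\,\chi}{14d}\le\frac{H(\sigma,\sigma')\,\bar t}{8d}.$$
Let $g_{\hat\tau}$ be the output of any learner. There are two cases.

- Suppose $\bar t=d$. By Pinsker's inequality, neighboring laws have total variation distance at most $1/4$. For uniform $\sigma$, each coordinate of $\hat\tau$ is thus wrong with probability at least $3/8$. Since $H/d\le1$, some $\sigma$ has $P_\sigma\{H(\sigma,\hat\tau)\ge d/8\}\ge2/7>\delta$.
- Suppose $\bar t=\ln(1/\delta)$. Apply the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ to $\sigma=\pm\mathbf 1$. For one of them, $P_\sigma\{H(\sigma,\hat\tau)\ge d/2\}\ge\delta^{1/8}/4>\delta$.

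In both cases, with probability greater than $\delta$, the estimation error is at least
$$G/64\ge\omega_U(t)/(256\sqrt2).\tag{7}$$

If $U$ is an $\epsilon$-net of a set $U'$ in the sup norm, a rule on $U$ extends to $U'$ by using the nearest net point. Hence $\omega_{U'}\le\omega_U+\epsilon$. Taking fine nets of $U_\ell$ proves the lower bound of Theorem 4, since $256\sqrt2<400$.

For Theorem 3, take a fine finite net $U=\{u^1,u^2,\dots\}$ of the cube. Put $z_{u^j}^\pm=(2j\pm\frac12)e_1/L$ and $\ell(z_u^\pm,k)=(1\pm u_k)/2$. Extend $\ell$ as a function of the first score only, linearly between consecutive points and constantly outside them. It is $L$-Lipschitz and takes values in $[0,1]$.

In the model $\{g_\tau\}$, only the first score varies, and it equals a fixed offset minus $\tau_a\xi/(2L)$. By the Cauchy–Schwarz inequality, its empirical Rademacher complexity is at most $\sqrt{d/n}/(2L)$. Thus (L) holds, and (7) completes the proof. ∎

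## Appendix C. Proof of Theorem 5

We first extend (R) to weighted sums.

**Lemma 10.** Under (R), for all inputs $x_i$ and vectors $w_i\in\mathbb R^K$,
$$\mathbb E_\sigma\sup_g\sum_i\sigma_i\langle w_i,f_g(x_i)\rangle\le2\Big(d\sum_i\|w_i\|_1^2\Big)^{1/2}.$$

*Proof.* Fix labels $y_i$ and numbers $c_i\ge0$. Apply (R) to the sequence that repeats $(x_i,y_i)$ exactly $\lfloor Qc_i^2\rfloor$ times. Divide the unnormalized sum by $\sqrt Q$ and let $Q\to\infty$. The supremum is a Lipschitz function of the normalized sign sums, whose second moments are bounded. The central limit theorem therefore gives
$$\mathbb E\sup_g\sum_ic_i\Gamma_i\,\ell(g(x_i),y_i)\le\sqrt d\,\|c\|_2$$
for independent standard Gaussians $\Gamma_i$. Write $\Gamma_i=\sigma_i|\Gamma_i|$. Since $\mathbb E|\Gamma_i|\ge1/2$, Jensen's inequality gives the same bound for signs with an extra factor of 2.

Now omit zero vectors, take $c_i=\|w_i\|_1$, and draw $y_i=k$ with probability $|w_{i,k}|/c_i$. Then $\langle w_i,f_g(x_i)\rangle=\mathbb E[c_i\operatorname{sgn}(w_{i,y_i})\ell(g(x_i),y_i)]$. Apply Jensen's inequality again and absorb the extra signs into $\sigma_i$. ∎

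Because $f_g-f_{g^*}$ takes values in $[-1,1]^K$, the bias of $\widehat R_W(g)-\widehat R_W(g^*)$ is at most $D(W)$. The estimation error is therefore at most $D(W)+Z$, where
$$Z=\sup_g\big\{(\mathbb E\widehat R_W-\widehat R_W)(g)-(\mathbb E\widehat R_W-\widehat R_W)(g^*)\big\}.$$
Symmetrization gives $\mathbb EZ\le2\mathfrak R_W$. Replacing one point of set $m$ changes $Z$ by at most $2\|w_m\|_1/n_m$, so McDiarmid's inequality yields (3). The first bound on $\mathfrak R_W$ follows by splitting the supremum over the sets and applying (2). The second follows from Lemma 10.

To prove (4), take a rule $\phi$ on the cube and put $w_m=\mathbb E[\phi_m(\sigma)\sigma]$, with $\sigma$ uniform on $\{\pm1\}^K$. Bessel's inequality gives $\|w_m\|_1^2\le K\|w_m\|_2^2\le K\,\mathbb E\phi_m(\sigma)^2$. Since the rows of $\Theta$ sum to one, $S(W)\le KV$.

The $k$-th row of $\Pi-\Theta^\top W$ equals $\mathbb E[(\pi_k\sigma_k-\sum_m\theta_{m,k}\phi_m(\sigma))\sigma]$. By Bessel's inequality again, its Euclidean norm is at most $b_k$. Hence $D(W)\le\sqrt KB$, and the infimum over $\phi$ gives (4). ∎

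## Appendix D. Proof of Theorem 6

**Sign vectors.** Put $s=64r$. We need $\zeta_1,\dots,\zeta_s\in\{\pm1\}^r$ such that
$$\frac1s\sum_l|\langle\zeta_l,h\rangle|\ge\frac{\|h\|_2}4\qquad\text{for all }h\in\mathbb R^r.\tag{8}$$
This is an embedding of the type found by Kashin (1977), and it has a short standard proof. For uniform $\zeta$ and a unit vector $h$, we have $\mathbb E\langle\zeta,h\rangle^4\le3$, so Hölder's inequality gives $\mathbb E|\langle\zeta,h\rangle|\ge1/\sqrt3$. For independent uniform $\zeta_l$, symmetrization and contraction bound the expected largest downward deviation over unit vectors by $2\sqrt{r/s}=1/4$. Thus (8) holds for some choice.

**The design.** The classes are the pairs $(j,\epsilon)\in[r]\times\{\pm1\}$ and the indices $l\in[s]$. There are three kinds of U sets:

- $\mathrm{mix}(l)$ has prior $1/2$ on class $l$ and $1/(2r)$ on each class $(j,\zeta_{l,j})$;
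- $\mathrm{pure}(l)$ has prior $1$ on class $l$;
- $\mathrm{pair}(j)$ has prior $1/2$ on each of $(j,+1)$ and $(j,-1)$.

Thus $K=2r+s$ and $M=2s+r$.

**Part 1.** For $u\in[-1,1]^K$, write $u_{(j,\epsilon)}=\bar u_j+\epsilon u'_j$ with $\bar u,u'\in[-1,1]^r$. By (8), the convex set $\{\frac1s\sum_lc_l\zeta_l:\|c\|_\infty\le4\sqrt r\}$ has support function at least $\sqrt r\|h\|_2\ge\|h\|_1$. It therefore contains $u'$. Take the admissible coefficient vector $c$ of least Euclidean norm, which is a Borel choice, and let $\bar c$ be its average. Define
$$\phi_{\mathrm{mix}(l)}=\frac{c_l}{16K},\qquad\phi_{\mathrm{pure}(l)}=\frac{u_l}K-\frac{c_l}{32K},\qquad\phi_{\mathrm{pair}(j)}=\frac{2(\bar u_j-\bar c)}K .$$
Since $\theta_{\mathrm{mix}(l),(j,\epsilon)}=(1+\epsilon\zeta_{l,j})/(4r)$, the mixed sets contribute $(\bar c+\epsilon u'_j)/K$ to class $(j,\epsilon)$. It follows that $\Theta^\top\phi(u)=u/K$ for all $u$. Hence $B=0$ and $\Theta$ has full column rank. All entries of $\phi$ are at most $10\sqrt r/K$ in absolute value, so $V\le100rM/(K^2n)\le3/n$.

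**Part 2: the instance.** Let $\Sigma=\frac1s\sum_l\zeta_l\zeta_l^\top$ and $h_l=\Sigma^{-1}\zeta_l$. By (8), $\Sigma\succeq I/16$, so $\|h_l\|_2\le16\sqrt r$. We also have
$$\sum_l\langle h_l,\zeta_l\rangle=sr,\qquad\frac1s\sum_{l'}\langle\zeta_l,h_{l'}\rangle\zeta_{l'}=\zeta_l.\tag{9}$$
Put $\eta=\sqrt{dr/(512n)}$, so that $\eta\|h_l\|_\infty\le1/2$.

Let $\mathcal X=[d]\times[s]\times\{\pm1\}$. Class $l$ is uniform on $[d]\times\{l\}\times\{\pm1\}$, and
$$p_{(j,\epsilon)}(a,l,\xi)=\frac{1+\eta\xi\epsilon h_{l,j}}{2ds}.$$
Let $u^l\in\mathbb R^K$ have entry $\epsilon\zeta_{l,j}$ at each class $(j,\epsilon)$ and zero elsewhere. The model consists of $g_\tau(a,l,\xi)=-\tau_a\xi u^l/2$ for $\tau\in\{\pm1\}^d$.

All these score vectors have the same log-partition function. The cross-entropy loss at class $k$ is thus a constant plus $\tau_a\xi u^l_k/2$. This gives the stated range and, by the Cauchy–Schwarz inequality, condition (R). By (9),
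$$R(g_\tau)=\text{const}+\frac{\eta r}{Kd}\sum_a\tau_a .$$
Each coordinate with $\tau_a=+1$ therefore costs $\eta/(33d)$.

**Part 2: any fixed weights.** Fix $W$. We have $\widehat R_W(g_\tau)=\text{const}+\frac1{2n}\sum_a\tau_aZ_a$ with $Z_a=\sum_{m,i}Y_{m,i}$. For the given $a$, the summand $Y_{m,i}$ equals $\xi\langle w_m,u^l\rangle$ if $x_{m,i}$ has the form $(a,l,\xi)$, and equals zero otherwise. The minimizer takes $\tau_a=+1$ whenever $Z_a<0$.

The pure and pair sets are symmetric in $\xi$, so their summands have mean zero. For the mixed sets,
$$q_{\mathrm{mix}(l)}(a,l',\xi)=\frac{\mathbf 1\{l'=l\}}{4d}+\frac{1+\eta\xi\langle\zeta_l,h_{l'}\rangle/r}{4ds}.$$
Put $\kappa_l=\langle w_{\mathrm{mix}(l)},u^l\rangle$. Since $u^l$ is linear in $\zeta_l$, (9) shows that a summand from $\mathrm{mix}(l)$ has mean $\eta\kappa_l/(2dr)$. It takes each of the values $\pm\kappa_l$ with probability at least $1/(4d)$, so its variance is at least $\kappa_l^2/(2d)$. Consequently,
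$$|\mathbb EZ_a|\le\frac{\eta n\sqrt s}{2dr}\|\kappa\|_2\le\frac\eta r\sqrt{\frac{ns}{2d}}\sqrt{\operatorname{Var}Z_a}=\frac14\sqrt{\operatorname{Var}Z_a}.$$

If $\operatorname{Var}Z_a=0$, then $Z_a=0$ almost surely, and $\tau_a=+1$ with probability $1/2$. Otherwise, note that every support point of every $q_m$ has probability at least $1/(8ds)$. Hence
$$|Y_{m,i}-\mathbb EY_{m,i}|\le\sqrt{8ds\operatorname{Var}Y_{m,i}}\le\sqrt{8ds/n}\,\sqrt{\operatorname{Var}Z_a}.$$
The Berry–Esseen theorem bounds the error of the normal approximation by $\sum\mathbb E|Y_{m,i}-\mathbb EY_{m,i}|^3/(\operatorname{Var}Z_a)^{3/2}$, which is at most $\sqrt{8ds/n}<0.11$. With $\Phi$ the standard normal distribution function, $\Pr\{Z_a<0\}\ge\Phi(-1/4)-0.11>1/4$.

The expected fraction of wrong coordinates is thus at least $1/4$. With probability at least $1/7$, the fraction is at least $1/8$. The estimation error is then at least $\eta/264=c\sqrt{Kd/n}$. ∎

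## Appendix E. Proof of Lemma 7

Write $\gamma=\gamma_j$, and regard each $f_{g'}$ as a function on $[N]\times[K]$. Let $\mu$ be any distribution on this set, and let $\hat\mu$ be the empirical distribution of $s_j$ draws from it. By symmetrization, contraction and (R),
$$\mathbb E\sup_{g'}\big(\mathbb E_\mu|f_g-f_{g'}|-\mathbb E_{\hat\mu}|f_g-f_{g'}|\big)\le2\sqrt{d/s_j}=\gamma .$$
Fix draws for which the supremum is at most $\gamma$. Record the values of $f_g$ at these draws, rounded down to multiples of $\gamma$. The record is consistent with $g$, so it decodes to some $f_{g'}$ within $\gamma$ of $f_g$ on the draws. Hence $\mathbb E_\mu|f_g-f_{g'}|\le2\gamma$.

By the minimax theorem for finite games, there is a distribution over records whose expected error is at most $2\gamma$ at every $(i,k)$. By Markov's inequality, the error at a given $(i,k)$ exceeds $8\gamma$ with probability at most $1/4$.

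Draw $T$ records independently. Their median errs by more than $8\gamma$ only if more than half of them do. By Hoeffding's inequality, this has probability at most $e^{-T/8}<1/(NK)$. A union bound over $(i,k)$ shows that a suitable code exists. ∎

## Appendix F. Proof of Theorem 8

Lemma 7 controls the approximations only on the sample. We therefore compare $\widehat R_{\rm ch}$ with a linear estimator that depends only on values at sample points. This estimator uses the hidden labels and appears only in the analysis.

**An auxiliary estimator.** Generate each point $x_i$ of set $m$ by drawing $y_i$ from the $m$-th row of $\Theta$ and then $x_i\sim p_{y_i}$. Let
$$\nu_k=\sum_mn_m\theta_{m,k},\qquad\alpha_k=\frac1{\nu_k}\sum_m\theta_{m,k}\phi_m(\mathbf 1),$$
with $\alpha_k=0$ if $\nu_k=0$. Definition 1 gives $|\nu_k\alpha_k-\pi_k|\le b_k$, and the Cauchy–Schwarz inequality gives $\nu_k\alpha_k^2\le v_k$. Put $\tau_0=\sqrt{V/t_0}$ and $\beta_k=[\alpha_k]_{\tau_0}$. By (5),
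$$\sum_k\nu_k\beta_k^2\le V,\qquad\sum_k|\nu_k\beta_k-\pi_k|\le B':=B+\tfrac14\sqrt{t_0V}.$$
For $f:\mathcal X\to[-1,1]^K$, define
$$\widetilde R(f)=\sum_i\beta_{y_i}f_{y_i}(x_i),\qquad\widetilde R_t(f)=\sum_i\big[\beta_{y_i}f_{y_i}(x_i)\big]_{\sqrt{V/t}}.$$
For fixed $f$, the bias of $\widetilde R(f)$ is at most $B'$, and the second moments of its summands add up to at most $V$. We now establish three events.

**Event 1: the weights are small.** The variables $\beta_{y_i}^2/\tau_0^2$ are independent, lie in $[0,1]$, and have means summing to at most $t_0$. The exponential of their sum thus has mean at most $e^{(e-1)t_0}$. With probability at least $1-e^{-t_0}$, we get $\sum_i\beta_{y_i}^2\le3V$. On this event, (5) and the Cauchy–Schwarz inequality give, for all $f$ and $t$,
$$|\widetilde R(f)-\widetilde R_t(f)|\le\tfrac34\sqrt{tV},\qquad|\widetilde R(f)|\le\sqrt{3VN}\max_i\|f(x_i)\|_\infty.\tag{10}$$

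**Event 2: the auxiliary estimator is uniformly accurate.** We use Theorem 1.1 of Klein and Rio (2005). Let $Z$ be a countable supremum of sums of centered functions of independent variables. If each summand is bounded by $b$ in absolute value and each sum has variance at most $v$, then
$$\Pr\{Z\ge\mathbb EZ+x\}\le\exp\{-x^2/(2v+4b\,\mathbb EZ+3bx)\}.$$
Take $Z=\sup_g\pm(\widetilde R(f_g)-\mathbb E\widetilde R(f_g))$ for either sign, with $b=2\tau_0$ and $v=V$. Symmetrization and Lemma 10 give $\mathbb EZ\le4\,\mathbb E(d\sum_i\beta_{y_i}^2)^{1/2}\le4\sqrt{dV}$. Thus, with probability at least $1-2e^{-t_0}$,
$$\sup_g|\widetilde R(f_g)-R(g)|\le B+C\sqrt{V(d+t_0)}.\tag{11}$$

**Event 3: all coded increments are accurately estimated.** Fix $j\in[J]$ and a pair of codes at levels $j$ and $j-1$, where level zero has only the zero function. Let $\Delta$ be their normalized increment, as in Algorithm 1. Let $I$ be the set of indices named by the two codes, so that $|I|\le2Ts_j\le t_j$.

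Keep $\Delta$ unchanged, but in the sums defining $\widehat R_{t_j}(\Delta)$ and $\widetilde R_{t_j}(\Delta)$ replace $(x_i,y_i)$, $i\in I$, by independent copies. The modified sample has the original law and is independent of $\Delta$, so Lemma 2 and (6) apply to it. Undoing the replacement changes either sum by at most $2|I|\sqrt{V/t_j}\le2\sqrt{t_jV}$. Hence, except with probability $4e^{-t_j}$,
$$|\widehat R_{t_j}(\Delta)-R(\Delta)|\le B+5\sqrt{t_jV},\qquad|\widetilde R_{t_j}(\Delta)-R(\Delta)|\le B'+5\sqrt{t_jV}.\tag{12}$$
There are at most $e^{t_j-t_0-j}$ pairs of codes at level $j$. So (12) holds for all levels and all pairs, except with probability $4\sum_{j\ge1}e^{-t_0-j}\le3e^{-t_0}$.

**Combining the events.** All three events hold with probability at least $1-6e^{-t_0}=1-\delta$. Assume that they do, and fix $g$.

At each sample point, Lemma 7 and $\rho_0=0$ give $\|\rho_j-\rho_{j-1}\|_\infty\le24\gamma_j$. The clipping in $\Delta_j$ is therefore inactive on the sample, and linearity yields
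$$\widetilde R(\rho_J)=\sum_{j=1}^J24\gamma_j\widetilde R(\Delta_j).$$
By (10) and (12), $|\widehat R_{t_j}(\Delta_j)-\widetilde R(\Delta_j)|\le2B+11\sqrt{t_jV}$. Since $t_j\le t_0+j+Cd4^j\Lambda^2$ and $J\le C\Lambda$,
$$|\widehat R_{\rm ch}(g)-\widetilde R(\rho_J)|\le\sum_{j=1}^J24\gamma_j\big(2B+11\sqrt{t_jV}\big)\le C\big(B+\Lambda^2\sqrt{dV}+\sqrt{t_0V}\big).$$
Finally, (10) and $\gamma_J\le N^{-1/2}$ give $|\widetilde R(\rho_J)-\widetilde R(f_g)|\le8\gamma_J\sqrt{3VN}\le C\sqrt V$. Adding these two bounds to (11) proves the theorem. ∎
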